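# Convex Sets on Which the Two Bregman Projections Coincide, for Analytic Separable and Matrix Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bregman distance defines two projections onto a convex set, one for each of its variables. In Byrne and Censor's derivation of the EMML and SMART algorithms the two turn out to be equal, although the distance is not symmetric. We find every instance of this coincidence for separable Bregman functions that are real analytic and have positive definite Hessian. The set can couple two coordinates only if the second derivatives of their scalar functions are both constant, both exponential, or shifted powers with the same exponent. It splits into a product accordingly. The factors that are neither quadratic nor entropic are boxes cut by submodular bounds on partial sums of the suitably normalized Bregman function itself.

We also treat the matrix functions $\operatorname{tr}g(X)$, with $g$ analytic and $g''>0$. Unless $g'$ is fractional linear, the coincidence forces the set to be a single point or to be unitarily invariant, and we again obtain a complete list. The Frobenius and LogDet distances are genuine exceptions.

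# 1 Introduction

Let $S$ be an open convex subset of a Euclidean space, and let $f:S\to\mathbb R$ be real analytic, with positive definite Hessian $H(x)$. Its Bregman distance is

$$D(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle. \tag{1.1}$$

By a *constraint set* we mean a nonempty convex set $C\subseteq S$ that is closed in $S$. The first-variable and second-variable projections of $x\in S$ onto $C$ are the possibly empty sets

$$P_C(x)=\operatorname*{Argmin}_{z\in C}D(z,x),\qquad \tilde P_C(x)=\operatorname*{Argmin}_{z\in C}D(x,z). \tag{1.2}$$

We call $C$ *two-sided* if $P_C(x)=\tilde P_C(x)$ for all $x\in S$.

The multiprojection algorithm of Censor and Elfving [5] uses the projections $P_C$. Byrne and Censor [4, Algorithm 4.2] obtain a method that minimizes a proximity function, even for inconsistent constraints, by using $\tilde P_C$ instead. They observe that the two approaches agree for symmetric distances. Their Section 6, however, rests on an agreement of another kind. For the Kullback–Leibler (KL) distance weighted by a row $a$ of the system matrix, both projections onto $\{z\mid\langle a,z\rangle=y\}$ equal $yx/\langle a,x\rangle$. To impose upper and lower bounds they split the Fermi–Dirac distance into two shifted KL distances, and each piece has this property again.

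We ask for which distances and which sets this happens. Theorem 4.1 answers the question for separable $f$. Theorem 4.2 answers it for $f(X)=\operatorname{tr}g(X)$ when $g'$ is not fractional linear. In both cases agreement near $C$ already implies agreement everywhere. It follows that the weighted Euclidean distances and the shifted KL distances of [4] are, up to a constant factor, the only analytic separable distances for which a hyperplane with positive coefficients is two-sided. For the Fermi–Dirac distance only boxes are two-sided. Power and exponential functions, in contrast, have large families of curved two-sided sets.

The two projections have been studied side by side in [1, 2]; see [6] for a survey of the inconsistent case. We know of no earlier classification of the present kind. The closest work comes from three directions.

The first is simultaneous optimization. Veinott [22] and Fujishige [10] found polyhedra on which a whole family of separable objectives has a common minimizer; see also Huber and Strassen [11]. Schoot Uiterkamp [20] proved converses that characterize submodular polyhedra by such properties. For the KL distance alone, polymatroids are therefore to be expected, and our sufficiency proof uses the exchange argument of this literature. Our main concern is the problem in which the distance is unknown as well.

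The second direction is the study of submanifolds that are flat in both primal and dual coordinates. Nagaoka [15] and Ohara and Ishi [17] describe those of the probability simplex by subalgebras, and Uohashi and Ohara [21] relate those of symmetric cones to Jordan algebras. We borrow the observation that such flatness implies closure under squaring.

The third concerns the functions that emerge. The reciprocals of their second derivatives are the power and exponential variance functions of statistics [12], and a similar list occurs in Pollak's work on linear Engel curves [18]. In the power case our curved sets include the positive parts of the dual unit balls of Obozinski and Bach [16]. The change of variables that straightens them is the one relating beta- and alpha-divergences [7].

We work inside the open zone $S$ throughout, and we do not treat nonanalytic functions. For the LogDet distance we classify only the affine two-sided sets.

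# 2 The flat normal property

Let $N_C(z)$ be the normal cone of $C$ at $z\in C$, and put

$$M_C(z)=\operatorname{span}N_C(z),\qquad L_C(z)=M_C(z)^\perp .$$

Let $L$ be the subspace parallel to $\operatorname{aff}C$, so that $L_C(z)=L$ on the relative interior $\operatorname{ri}C$. The optimality conditions for (1.2) are

$$z\in P_C(x)\iff\nabla f(x)-\nabla f(z)\in N_C(z), \tag{2.1}$$

$$z\in\tilde P_C(x)\ \Longrightarrow\ H(z)(x-z)\in N_C(z). \tag{2.2}$$

The two vectors on the right are related by the map

$$\Psi_z(v)=H(z)\big((\nabla f)^{-1}(\nabla f(z)+v)-z\big), \tag{2.3}$$

which is analytic near $v=0$.

**Definition 2.1 (The flat normal property)** *A constraint set $C$ has the flat normal property (FNP) if, for every $z\in C$, we have $\Psi_z(v)\in M_C(z)$ for all sufficiently small $v\in M_C(z)$.*

**Lemma 2.1** *If $P_C=\tilde P_C$ on a neighborhood of $C$, then $C$ has the FNP.*

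**Proof:** For small $v\in N_C(z)$, define $x$ by $\nabla f(x)=\nabla f(z)+v$. By (2.1), $z\in P_C(x)=\tilde P_C(x)$, and (2.2) gives $\Psi_z(v)\in M_C(z)$. The cone $N_C(z)$ has nonempty interior in $M_C(z)$, so analyticity extends this inclusion to all small $v\in M_C(z)$. ∎

We call $z\in C$ *smooth* if $N_C(z)=L^\perp+\mathbb R_+\nu_z$ for a unit vector $\nu_z\in L$. In that case $L_C(z)=L\cap\nu_z^\perp$.

**Lemma 2.2** *A constraint set $C$ consists of the points $y\in S\cap\operatorname{aff}C$ that satisfy $\langle\nu_z,y-z\rangle\le0$ for all smooth $z\in C$.*

**Proof:** Let $y\in S\cap\operatorname{aff}C$ lie outside $C$, hence outside $\overline C$. The union of the open segments $(o,y)$, $o\in\operatorname{ri}C$, is open in $\operatorname{aff}C$, lies in $S$, and meets the relative boundary of $C$. Smooth points are dense in the relative boundary of a convex set, by [19, Theorem 25.5]. So one of these segments contains a smooth $z\in C$. From $\langle\nu_z,o-z\rangle<0$ we get $\langle\nu_z,y-z\rangle>0$. ∎

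We shall twice use the following form of Bony's invariance argument [3].

**Lemma 2.3** *Let $O$ be open in a Euclidean affine space, and let $y(t)$, $t_1\le t\le t_0$, be a $C^2$ curve with $y(t)\in O$ for $t<t_0$. Suppose that, for each $t<t_0$, some point $z$ of $\operatorname{bd}O$ nearest to $y(t)$ satisfies $\langle z-y(t),y'(t)\rangle=0$. Then $y(t_0)\in O$.*

**Proof:** Let $\phi(t)$ be the squared distance from $y(t)$ to $\operatorname{bd}O$. For $s,t<t_0$, Taylor's formula gives

$$\phi(s)\le\|z-y(s)\|^2\le\phi(t)+c(s-t)^2,$$

with $c$ independent of $s$ and $t$. Exchanging $s$ and $t$ shows that $\phi$ is constant. Hence $\phi(t_0)>0$. ∎

# 3 The generalized polymatroids of Frank

For $\omega\in\mathbb R^m$ and $T\subseteq\{1,\dots,m\}$, write $\omega(T)=\sum_{j\in T}\omega_j$. A set function $r$ with values in $\mathbb R\cup\{+\infty\}$ is *submodular* if $r(\emptyset)=0$ and $r(T)+r(T')\ge r(T\cup T')+r(T\cap T')$ for all $T,T'$. A pair $(l,r)$ is *paramodular* if $r$ and $-l$ are submodular and

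$$r(T)-l(T')\ge r(T\setminus T')-l(T'\setminus T)\quad\text{for all }T,T'.$$

The polyhedron

$$Q(l,r)=\{\omega\mid l(T)\le\omega(T)\le r(T)\text{ for all }T\}$$

is then a *generalized polymatroid*. We call the vectors $\pm e_j$ and $e_j-e_k$, $j\ne k$, *roots*. A *box* is a product of intervals. We use three known facts; see [8, 9].

**G1:** If $(l,r)$ is paramodular, then $l(T)$ and $r(T)$ are the infimum and supremum of $\omega(T)$ on $Q(l,r)$.

**G2:** If $r$ is submodular, any nonempty intersection of $\{\omega\mid\omega(T)\le r(T)\text{ for all }T\}$ with a closed box is a generalized polymatroid.

**G3** (Tomizawa)**:** A nonempty polyhedron is a generalized polymatroid if and only if all its tangent cones are generated by roots. In particular, this holds for a polytope whose edges are parallel to roots.

# 4 The main results

## 4.1 The case in which $f$ is separable

Let $f(x)=\sum_{j=1}^Jg_j(x_j)$ on $S=\prod_jV_j$, where $g_j$ is real analytic and $g_j''>0$ on the open interval $V_j$.

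**Definition 4.1** *The function $g_j$ has type $\beta\in\mathbb R\setminus\{2\}$ if $g_j''(t)=w_j|t-c_j|^{\beta-2}$, with $w_j>0$ and $c_j\notin V_j$. It has type $\infty$ if $g_j''(t)=w_je^{\kappa_jt}$, with $w_j>0$ and $\kappa_j\neq0$. It is generic if it is not quadratic and has no type.*

To a function of type $\beta$ we attach the coordinate

$$u_j(t)=\begin{cases}w_j|t-c_j|^\beta/(\beta(\beta-1)),&\beta\ne0,1,\infty,\\ -w_j\log|t-c_j|,&\beta=0,\\ w_j|t-c_j|,&\beta=1,\\ w_je^{\kappa_jt}/\kappa_j^2,&\beta=\infty.\end{cases} \tag{4.1}$$

Type 1 gives the shifted KL distances. For every other type, $u_j$ differs from $g_j$ by an affine function.

Put $\sigma_j=1/g_j''$. For a constant $\rho$, the equation

$$\sigma_j\sigma_j''=\rho\,(\sigma_j')^2 \tag{4.2}$$

says that $\sigma_j^{1-\rho}$ is affine or, if $\rho=1$, that $\log\sigma_j$ is affine. Its nonconstant solutions therefore correspond exactly to the type $\beta=2-1/(1-\rho)$, read as $\infty$ when $\rho=1$. Direct calculation also shows that $u_j'\sigma_j'$ is a nonzero constant depending only on the type.

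We divide the indices into *classes*. The quadratic indices form one class, the indices of each type form one class, and each generic index is a class by itself.

**Theorem 4.1** *For $f$ as above and a constraint set $C$, the following are equivalent.*

*(a) $C$ is two-sided.*

*(b) $C$ has the FNP.*

*(c) $C$ is a Cartesian product of constraint sets, one for each class, of the following forms:*

1. *for the quadratic class, any constraint set;*
2. *for a generic index, an interval;*
3. *for the class of type 1, a set $\{x\mid(u_j(x_j))_j\in Q\}$, with $Q$ a generalized polymatroid;*
4. *for a class of type $\beta\ne1$, a set*

$$\Big\{x\in\mathcal B\ \Big|\ \sum_{j\in T}u_j(x_j)\le r(T)\text{ for all subsets }T\text{ of the class}\Big\}, \tag{4.3}$$

*where $\mathcal B$ is a box closed in the zone and $r$ is submodular.*

The proof uses two lemmas. Let $h_j=(g_j')^{-1}$ and $\theta_j=\log h_j'$. Since $h_j'=\sigma_j\circ h_j$, at $p_j=g_j'(z_j)$ we have

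$$\theta_j'(p_j)=\sigma_j'(z_j),\qquad\theta_j''(p_j)=\sigma_j(z_j)\sigma_j''(z_j). \tag{4.4}$$

A *circuit* of a subspace is a nonzero member whose support is minimal under inclusion. Every subspace is spanned by its circuits.

**Lemma 4.1** *Let $C$ have the FNP, let $z\in C$ and $p=\nabla f(z)$, and let $d$ be a circuit of $L_C(z)$ whose support $T$ has at least two elements. Then either all $g_j$, $j\in T$, are quadratic, or $T=\{j,k\}$, neither $g_j$ nor $g_k$ is quadratic, and*

$$\theta_j(p_j+t/d_j)-\theta_j(p_j)=\theta_k(p_k-t/d_k)-\theta_k(p_k) \tag{4.5}$$

*for small $t$. If, in the latter case, $g_j$ and $g_k$ have the same type, then*

$$u_j'(z_j)d_j+u_k'(z_k)d_k=0. \tag{4.6}$$

**Proof:** By minimality, $L_C(z)\cap\mathbb R^T=\mathbb Rd$. Hence the coordinate projection of $M_C(z)$ onto $\mathbb R^T$ is the whole hyperplane orthogonal to $d$. The $j$th component of $\Psi_z(v)$ is

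$$\psi_j(v_j)=\big(h_j(p_j+v_j)-h_j(p_j)\big)/h_j'(p_j).$$

The FNP thus gives $\sum_Td_j\psi_j(v_j)=0$ for all small $v$ with $\sum_Td_jv_j=0$. Differentiating along $e_j/d_j-e_k/d_k$, we find that $\psi_j'(v_j)=\psi_k'(v_k)$ on this hyperplane, for all $j,k\in T$.

If $|T|\ge3$, we can vary $v_j$ while keeping $v_k=0$. Then $\psi_j'\equiv1$, and $g_j$ is quadratic by analyticity. If $|T|=2$, taking logarithms gives (4.5), which shows that $g_j$ is quadratic exactly when $g_k$ is. Finally, the derivative of (4.5) at $t=0$ is $\sigma_j'(z_j)/d_j=-\sigma_k'(z_k)/d_k$. This gives (4.6), since $u_j'\sigma_j'=u_k'\sigma_k'$ is a nonzero constant. ∎

Relation (4.5) can hold by accident at a single point. The next lemma uses the fact that it must persist along an arc.

**Lemma 4.2** *Suppose that the second alternative of Lemma 4.1 occurs at a point $z$ that is smooth or belongs to $\operatorname{ri}C$. Then $g_j$ and $g_k$ both have a type, and it is the same.*

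**Proof:** We first find an arc $z(s)$ in $C$ along which only $z_j=s$ and $z_k=\gamma(s)$ vary, with two properties. The function $\gamma$ is strictly monotone, and convex or concave. Wherever $\gamma'(s)$ exists, $e_j+\gamma'(s)e_k$ is a circuit of $L_C(z(s))$ with support $T$.

Note that $d\in L$. If $L\cap\mathbb R^T=\mathbb Rd$, take a segment in $\operatorname{ri}C$ parallel to $d$.

Otherwise $\mathbb R^T\subseteq L$. Since $e_j,e_k\notin L_C(z)$, the point $z$ is smooth and the $j$th and $k$th components of $\nu_z$ are nonzero. The plane $z+\mathbb R^T$ therefore meets $\operatorname{ri}C$. Let $C'$ be its intersection with $C$. The sum rule for normal cones [19, Corollary 23.8.1] gives $L_{C'}(y)=L_C(y)\cap\mathbb R^T$ for all $y\in C'$. So a short arc of the boundary of the planar set $C'$ around $z$ has the required properties.

Write $p_j=g_j'(s)$ and $p_k=g_k'(\gamma(s))$. Wherever $\gamma'(s)$ exists, differentiation of (4.5) in $t$ gives

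$$\theta_k^{(m)}(p_k)=(-\gamma'(s))^m\,\theta_j^{(m)}(p_j),\qquad m\ge1. \tag{4.7}$$

The zeros of $\theta_j'$ and $\theta_k'$ are isolated, so we may pass to a subarc on which neither vanishes. For $i=j,k$ put

$$\rho_i=\theta_i''/(\theta_i')^2,\qquad\tau_i=\theta_i'''/(\theta_i')^3,\qquad\text{so that}\qquad\rho_i'=\theta_i'\,(\tau_i-2\rho_i^2).$$

By (4.7) and continuity, $\rho_j(p_j)=\rho_k(p_k)$ and $\tau_j(p_j)=\tau_k(p_k)$ along the subarc. Call these common values $\rho$ and $\tau$. We differentiate the first identity in $s$, wherever $\gamma'$ exists, and use (4.7) with $m=1$:

$$0=(\tau-2\rho^2)\big(\theta_j'g_j''-\theta_k'g_k''\gamma'\big)=(\tau-2\rho^2)\,\theta_j'\,\big(g_j''+(\gamma')^2g_k''\big).$$

The last two factors are nonzero, so $\tau=2\rho^2$ on the subarc. Hence $\rho_j$ and $\rho_k$ equal the same constant, each on an interval. By (4.4) and analyticity, $\sigma_j$ and $\sigma_k$ satisfy (4.2) with this constant throughout their domains. ∎

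**Proof of Theorem 4.1:** Lemma 2.1 shows that (a) implies (b). We prove that (b) implies (c) in four steps.

*Step 1: Splitting.* By Lemmas 4.1 and 4.2, every circuit of $L$ is supported in one class. The same holds for $L_C(z)$ when $z$ is smooth. These subspaces are therefore direct sums over the classes. Since $L_C(z)$ has codimension one in $L$, the vector $\nu_z$ is supported in one class. Lemma 2.2 now shows that $C$ is a product over the classes, and each factor inherits the FNP.

We may thus assume that all indices have one type $\beta$. Let $u(x)=(u_j(x_j))_j$, with diagonal Jacobian $u'(x)$. Then $U=u(S)$ is an open box and $G=u(C)$ is closed in $U$. By (4.6),

$$\text{for every }z\in C,\text{ each circuit of }u'(z)L_C(z)\text{ is a multiple of a root.} \tag{4.8}$$

*Step 2: $G$ is convex.* This is clear for $\beta=1$, so let $\beta\neq1$. If $L$ had a circuit with support $\{j,k\}$, then (4.6) would make the strictly convex function $u_j(x_j)+u_k(x_k)$ constant on a segment. Hence $L$ is a coordinate subspace. Coordinates that are constant on $C$ can be fixed by the box in (4.3), with $r=+\infty$ on sets containing any of them. We discard them and assume that $C$ has interior.

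Let $O=u(\operatorname{int}C)$. This set is open and connected, and $G=\overline O\cap U$. By (4.8), the vectors $u'(z)^{-1}\nu_z$, for smooth $z$, have only finitely many directions.

Suppose that $O$ is not convex. Then, for some $\omega^0\in O$, the open set $\{\omega^1\in O\mid[\omega^0,\omega^1]\subseteq O\}$ has a boundary point $\omega^1\in O$. The segment $[\omega^0,\omega^1]$ lies in $G$ but not in $O$. Let $\omega=u(z)$ be its first point outside $O$, and let $\eta=\omega^1-\omega^0$.

For small $t<0$, a point $\omega_t\in\operatorname{bd}O$ nearest to $\omega+t\eta$ lies in $U$, so $\omega_t=u(z_t)$ with $z_t\in C$. A ball in $O$ touches $\omega_t$. Hence $z_t$ is smooth, and $\omega_t-\omega-t\eta$ has the direction of $u'(z_t)^{-1}\nu_{z_t}$.

Let $\xi$ be one of the finitely many directions that occurs for $t$ arbitrarily close to $0$. Since $z_t\to z$, we have $u'(z)\xi\in N_C(z)$. The curve $u^{-1}(\omega+t\eta)$ lies in $C$ for small $t$ of both signs, so $\langle\xi,\eta\rangle=0$. Lemma 2.3 now gives $\omega\in O$, a contradiction. Thus $O$ and $G$ are convex.

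*Step 3: $G$ is cut out by a generalized polymatroid.* We have $L_G(u(z))=u'(z)L_C(z)$, which is spanned by roots. Its orthogonal complement is defined by equations of the forms $\xi_j=\xi_k$ and $\xi_j=0$, so it is spanned by indicator vectors of sets. By Lemma 2.2, applied to $G$ in $U$, the set $G$ is defined in $U$ by upper and lower bounds on the sums $\omega(T)$. Consequently

$$G=U\cap Q(l,r),\qquad l(T)=\inf_G\omega(T),\qquad r(T)=\sup_G\omega(T). \tag{4.9}$$

Exhaust $U$ by an increasing sequence of compact boxes $U_n$ that meet $G$. Each $G\cap U_n$ is a polytope. The direction space of an edge is the intersection of some $L_G(\omega)$ with a coordinate subspace. Being one-dimensional, it is spanned by a circuit of $L_G(\omega)$, hence by a root. By G3 and G1, the minima $l_n(T)$ and maxima $r_n(T)$ of $\omega(T)$ on this polytope form a paramodular pair. Since $r_n\uparrow r$ and $l_n\downarrow l$, the pair $(l,r)$ is paramodular. This settles the case $\beta=1$.

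*Step 4: Lower bounds when $\beta\ne1$.* Near the image of a smooth point $z$, the full-dimensional set $G$ in (4.9) is a half-space bounding some $\omega(T)$. Suppose this is a lower bound with $|T|\ge2$. Moving from $z$ in a nonzero direction in $\mathbb R^T\cap\nu_z^\perp$ strictly increases $\sum_Tu_j(x_j)$, by strict convexity. The supporting hyperplane at $z$ would then contain interior points of $C$, which is impossible. So Lemma 2.2 needs lower bounds only on single coordinates, and $C$ has the form (4.3).

It remains to prove that (c) implies (a). Both minimizations split over the factors. The quadratic distance is symmetric, and on an interval both projections select the point nearest to $x$. By G2, each remaining factor has the form $C=u^{-1}(Q)$ with $Q$ a generalized polymatroid. The normal cone conditions in (2.1) and (2.2) then say that $\xi$ and $\tilde\xi$, respectively, belong to $N_Q(u(z))$, where

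$$\xi_j=\frac{g_j'(x_j)-g_j'(z_j)}{u_j'(z_j)},\qquad\tilde\xi_j=\frac{g_j''(z_j)(x_j-z_j)}{u_j'(z_j)}.$$

Put $q_j=(x_j-c_j)/(z_j-c_j)$ for finite $\beta$, and $q_j=e^{\kappa_j(x_j-z_j)}$ for $\beta=\infty$. Then

$$(\xi_j,\tilde\xi_j)=\begin{cases}\big(q_j^{\beta-1}-1,\ (\beta-1)(q_j-1)\big),&\beta\ne1,\infty,\\ (\log q_j,\ q_j-1),&\beta=1,\\ (q_j-1,\ \log q_j),&\beta=\infty.\end{cases} \tag{4.10}$$

In each case the entries of $\xi$ and $\tilde\xi$ have the same signs and the same ordering. By G3, membership in $N_Q(u(z))$ depends only on these, so the two conditions are equivalent.

Finally, regard $D(x,z)$ as a separable function of $\omega=u(z)$. Its $j$th partial derivative is $-\tilde\xi_j$, which increases with $\omega_j$ by (4.1) and (4.10). The function is thus convex on $U\cap Q$, and the condition in (2.2) is also sufficient. Hence $P_C=\tilde P_C$. ∎

**Example 4.1** For $g_j(t)=t^\beta$ on $(0,\infty)$, with $\beta>1$ and $\beta\neq2$, the set $\{x>0\mid\sum_Tx_j^\beta\le\sqrt{|T|}\text{ for all }T\}$ is two-sided. For the Burg function $g_j(t)=-\log t$, so is $\{x>0\mid\prod_jx_j\ge1\}$.

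## 4.2 The case in which $f$ is a trace function

Let $\mathcal H$ be the space of complex Hermitian, or of real symmetric, $n\times n$ matrices, $n\ge2$, with the trace inner product. In the real case "unitary" means orthogonal. Let $g$ be real analytic with $g''>0$ on an open interval $V$. Let $S$ consist of the matrices with spectrum in $V$, and put $f(X)=\operatorname{tr}g(X)$. Then $\nabla f(X)=g'(X)$. Its inverse is the matrix function defined by $h=(g')^{-1}$, whose derivative at $K$ we write as $dh_K$. We denote by $\lambda(X)$ the nonincreasing vector of eigenvalues of $X$.

The function $g'$ is fractional linear exactly when $g$ is quadratic or of type 0. Up to affine changes, these are the Frobenius and LogDet distances.

**Theorem 4.2** *Suppose that $g'$ is not fractional linear. For a constraint set $C\subseteq S$, the following are equivalent.*

*(a) $C$ is two-sided.*

*(b) $C$ has the FNP.*

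*(c) Either $C$ is a single point, or $C=\{X\mid\lambda(X)\in C_0\}$, where $C_0\subseteq V^n$ is invariant under permutations and is one of the sets of Theorem 4.1(c) for $\sum_jg(x_j)$.*

We begin with the affine hull.

**Lemma 4.3** *Suppose that $g'$ is not fractional linear, and that $C$ has the FNP and contains more than one point. Then either $L=\mathcal H$, or $L^\perp=\mathbb RI$ and $h(p)=c+\alpha e^{\kappa p}$ with $\alpha\kappa>0$.*

**Proof:** Put $M=L^\perp$, and let $Z\in\operatorname{ri}C$ and $K=g'(Z)$. By the FNP and analyticity, $h$ maps the convex set $(K+M)\cap\nabla f(S)$ into an affine space of dimension $\dim M$. At each point $K'$ of this convex set we therefore have

$$(dh_{K'})^{-1}\,d^2h_{K'}(B,B)\in M\qquad\text{for all }B\in M. \tag{4.11}$$

Since $H(Z)L\cap L^\perp=\{0\}$, the map $(Z,B)\mapsto g'(Z)+B$ from $\operatorname{ri}C\times M$ to $\mathcal H$ is a local diffeomorphism. So (4.11) holds on an open set and, by analyticity, on all of $\nabla f(S)$.

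For a scalar $p$, write $h(p+t)=h(p)+h'(p)(t+at^2+bt^3+\cdots)$. The Schwarzian derivative of $h$ at $p$ is $6(b-a^2)$. As $h$ is not fractional linear, we can choose $p$ with $a\ne0$ and $b\ne a^2$. At $K'=pI+\varepsilon Y$, one half of the matrix in (4.11) equals

$$aB^2+\varepsilon\big[(b-a^2)(YB^2+B^2Y)+b\,BYB\big]+O(\varepsilon^2). \tag{4.12}$$

Both displayed coefficients lie in $M$, for all $B\in M$ and $Y\in\mathcal H$. Thus $M$ is closed under squaring, hence under the product $BB'+B'B$ and under powers. It therefore contains the spectral projections belonging to the nonzero eigenvalues of its members.

Suppose that $M$ contains a nonscalar matrix. Then it contains an orthogonal projection $\Pi\ne0,I$. Take unit vectors $v\in\operatorname{ran}\Pi$ and $w\in\ker\Pi$, and let $Y=vw^*+wv^*$. With $B=\Pi$, the bracket in (4.12) is $(b-a^2)Y$, so $Y\in M$. Then $Y^2=vv^*+ww^*\in M$, and its product with $\Pi$ shows that $vv^*,ww^*\in M$. These matrices span $\mathcal H$, so $C$ is a point, contrary to assumption.

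Hence $M=\{0\}$ or $M=\mathbb RI$. In the second case, (4.11) with $B=I$ says that $(h''/h')(K')$ is scalar for every $K'$. So $h''/h'$ is a constant $\kappa$, which is nonzero since $h$ is not affine. ∎

**Lemma 4.4** *Under the assumptions of Lemma 4.3, every smooth point $Z\in C$ commutes with $B=\nu_Z$.*

**Proof:** Let $K=g'(Z)$. If $L=\mathcal H$, the FNP says that $h(K+tB)$ stays on a line for small $t$. Proposition 7.1 of the Appendix then gives the result.

Otherwise $M_C(Z)$ is spanned by $I$ and the nonscalar matrix $B$, and $dh_K(I)=\alpha\kappa e^{\kappa K}$. By the FNP, $e^{\kappa(K+tB)}$ lies in the two-dimensional linear space $dh_K(M_C(Z))$ for small $t$, and so for all real $t$. Normalize these matrices to have trace one, and take cluster points $A_\pm$ as $\kappa t\to\pm\infty$.

Since $K+tB=t(B+K/t)$, continuity of spectral projections shows that $A_+$ and $A_-$ are supported on the eigenspaces of the largest and the smallest eigenvalue of $B$, respectively. They are therefore linearly independent, and they commute with $B$. They span the two-dimensional space, so $e^{\kappa K}$ commutes with $B$, and so does $Z$. ∎

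**Proof of Theorem 4.2:** Lemma 2.1 shows that (a) implies (b). Assume (b), and let $C$ have more than one point. For $X\in\operatorname{ri}C$ and skew-adjoint $A$, the curve $X(t)=e^{tA}Xe^{-tA}$ stays in $S\cap\operatorname{aff}C$, by Lemma 4.3.

Suppose that it first leaves $\operatorname{ri}C$ at $t_0>0$. For $t<t_0$ close to $t_0$, a relative boundary point $Z$ nearest to $X(t)$ lies in $S$, hence in $C$. It is smooth, with $\nu_Z$ parallel to $Z-X(t)$. By Lemma 4.4, $Z$ commutes with $X(t)$, so

$$\langle Z-X(t),\,AX(t)-X(t)A\rangle=0.$$

Lemma 2.3 gives $X(t_0)\in\operatorname{ri}C$, a contradiction. Every unitary conjugate of $X$ has the form $e^AXe^{-A}$. Hence $\operatorname{ri}C$, and with it $C$, is unitarily invariant.

Let $C_0=\{z\mid\operatorname{diag}z\in C\}$. The diagonal part of a member of $C$ is an average of its conjugates by diagonal sign matrices, so it belongs to $C$. Therefore $v\in N_{C_0}(z)$ implies $\operatorname{diag}v\in N_C(\operatorname{diag}z)$. Conversely, the diagonal of any member of the latter cone lies in the former. Thus $M_{C_0}(z)$ corresponds to the diagonal members of $M_C(\operatorname{diag}z)$. Since $\Psi_{\operatorname{diag}z}$ acts on diagonal matrices as $\Psi_z$ does on vectors, $C_0$ has the FNP. Theorem 4.1 now gives (c).

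Assume (c), with $C$ not a point, and let $D_0$ be the distance on $V^n$. We use the inequality $\operatorname{tr}(XZ)\le\langle\lambda(X),\lambda(Z)\rangle$, in which equality holds exactly when $X$ and $Z$ have a common ordered orthonormal eigenbasis [14]. As $g'$ is strictly increasing, it gives

$$D(Z,X)\ge D_0(\lambda(Z),\lambda(X)),\qquad D(X,Z)\ge D_0(\lambda(X),\lambda(Z)),$$

with the same equality case. It follows that $P_C(X)$ consists of the matrices $W(\operatorname{diag}z)W^*$ with $W$ unitary, $X=W(\operatorname{diag}\lambda(X))W^*$ and $z\in P_{C_0}(\lambda(X))$. The same description holds for $\tilde P_C(X)$, with $\tilde P_{C_0}$ in place of $P_{C_0}$. Since $C_0$ is two-sided, so is $C$. ∎

# 5 The multiprojection algorithm of Censor and Elfving

With the weights absorbed into the functions $f_i$, the iterative step of [5] is

$$\sum_i\nabla f_i(x^{k+1})=\sum_i\nabla f_i\big(P^{f_i}_{C_i}(x^k)\big). \tag{5.1}$$

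If each $C_i$ is two-sided for $f_i$, this is also the step of [4, Algorithm 4.2]. Whenever it is defined, it is then an alternating minimization step for

$$\tilde F(x)=\sum_i\inf_{z\in C_i}D_{f_i}(x,z),$$

whether or not the sets intersect. A set outside our lists already destroys this interpretation when it is paired with a single point.

**Proposition 5.1** *Let $f$ be as in Theorem 4.1 or Theorem 4.2, and let the constraint set $C$ fail condition (c) of that theorem. Then there are points $q\notin C$, arbitrarily close to $C$, for which (5.1), with $C_1=C$, $C_2=\{q\}$ and $f_1=f_2=f$, has a fixed point that does not minimize $\tilde F$.*

**Proof:** The FNP fails at some $z\in C$. By the analyticity argument of Lemma 2.1, there are arbitrarily small $v\in N_C(z)$ with $\Psi_z(v)\notin M_C(z)$. Define $x$ and $q$ by

$$\nabla f(x)=\nabla f(z)+v,\qquad\nabla f(q)=\nabla f(z)+2v.$$

Both have first-variable projection $z$. So $q\notin C$, and $x$ is a fixed point of (5.1). By (2.2), $z\notin\tilde P_C(x)$.

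Fix a closed ball in $S$ centered at $z$. For small $v$, the function $D(x,\cdot)$ exceeds $D(x,z)$ on its boundary. It increases along rays from $x$, so it also exceeds $D(x,z)$ outside the ball. Hence there is some $\tilde z\in\tilde P_C(x)$. If $x$ minimized $\tilde F$, it would minimize $D(\cdot,\tilde z)+D(\cdot,q)$. This gives $2\nabla f(x)=\nabla f(\tilde z)+\nabla f(q)$, so $\tilde z=z$, a contradiction. ∎

# 6 Linear constraints and entropy distances

## 6.1 The distances of the EMML and SMART algorithms

**Corollary 6.1** *Let $f$ be as in Theorem 4.1, with $J\ge2$. Let $C=\{x\in S\mid\langle a,x\rangle=y\}$ be nonempty, with all $a_j\ne0$. Then $C$ is two-sided if and only if either all the $g_j$ are quadratic, or there are constants $\mu\ne0$ and $c_j\notin V_j$ with*

$$g_j''(t)=\frac{\mu\,a_j}{t-c_j},\qquad j=1,\dots,J. \tag{6.1}$$

**Proof:** Let $C$ be two-sided. The vectors $e_j/a_j-e_k/a_k$ are circuits of $L$, so all indices belong to one class. If it is not the quadratic class, Step 2 of the proof of Theorem 4.1 shows that its type is 1. By (4.6), $u_j'/a_j$ is a constant $\mu$ independent of $j$, which is (6.1). Conversely, under (6.1) the equation of $C$ prescribes $\sum_ju_j(x_j)$, and so defines a generalized polymatroid. ∎

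For positive $a$, the cases $\mu>0$ and $\mu<0$ give multiples of the distances $D_i^a$ and $D_i^b$ of [4, (6.17)–(6.18)], used in the ABSMART and ABEMML algorithms. Their sum is the Fermi–Dirac distance. For it, $\sigma_j'$ vanishes at the midpoint of $V_j$ while $\sigma_j$ is not constant. Every index is then generic, and only boxes are two-sided.

## 6.2 The von Neumann and LogDet distances

**Corollary 6.2** *Let $g(t)=t\log t$ on $(0,\infty)$. A constraint set of matrices of trace one is two-sided if and only if it is a point or consists of all positive definite matrices whose eigenvalues are majorized by a fixed probability vector.*

**Proof:** Apply Theorem 4.2, and represent $C_0$ as in (4.9). By symmetry, $r(T)=\mu_1+\dots+\mu_{|T|}$ for some numbers $\mu_i$ with sum one. They are nonnegative because $r$ is monotone, and nonincreasing because $r$ is submodular. Since $l(T)=1-r(T^c)$, the set $Q(l,r)$ consists of the vectors majorized by $\mu$. Conversely, the latter set is a permutohedron, whose edges are parallel to roots. ∎

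For the Frobenius distance every constraint set is two-sided. The other exception in Theorem 4.2 is also genuine. The next result should be compared with the closed-form LogDet projections onto rank-one constraints in [13].

**Proposition 6.1** *Let $g(t)=-\log t$ on $(0,\infty)$. A nonempty intersection of $S$ with an affine space is two-sided if and only if it has the form $\{X\in S\mid\Pi X\Pi=\Pi X_0\Pi\}$, with $X_0\in S$ and $\Pi$ an orthogonal projection.*

**Proof:** For a two-sided set, the derivation of (4.12) remains valid, now with $b=a^2\ne0$. So $M=L^\perp$ is closed under squaring and contains $BYB$ for all $B\in M$ and $Y\in\mathcal H$. Let $\Pi$ be the range projection of the sum of the squares of a basis of $M$. Then $\Pi\in M$, and $M\subseteq\Pi\mathcal H\Pi\subseteq M$.

Conversely, $D$ is a constant multiple of the relative entropy between centered Gaussian laws, and the constraint fixes the marginal on $\operatorname{ran}\Pi$. By the chain rule, the relative entropy in either order is minimized exactly when the conditional law is left unchanged. ∎

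# 7 Appendix: Matrix functions that map a segment into a line

**Proposition 7.1** *Let $h$ be real analytic with $h'>0$ on an open interval, and suppose that $h$ is not fractional linear. Let $K$ and $B$ be Hermitian, with the spectrum of $K$ in that interval. If $h(K+tB)$ lies on a fixed line for all small real $t$, then $KB=BK$.*

**Proof:** Suppose not. Then $Z=h(K)$ does not commute with $B$ either. Write $h(K+tB)=Z+s(t)W$, where $W=dh_K(B)\ne0$, $s(0)=0$ and $s'(0)=1$. This matrix commutes with $K+tB$, so

$$t[B,Z]+s(t)[K,W]+ts(t)[B,W]=0.$$

Take the real inner product with $[B,Z]\neq0$ and use $s'(0)=1$. This gives $t-s(t)+cts(t)=0$ for a real constant $c$. With $W'=W-cZ$, we obtain

$$(1-ct)\,h(K+tB)=Z+tW'. \tag{7.1}$$

We show that (7.1) forces $h$ to be fractional linear.

*Step 1: A recurrence.* Let $\Gamma$ be the convex hull of the spectrum of $K$. Choose a closed rectangle $\Omega\subset\mathbb C$, symmetric about the real axis and with sides parallel to the axes, such that $\Gamma\subset\operatorname{int}\Omega$ and $h$ is holomorphic near $\Omega$. Let $\mathcal O$ be the ring of functions holomorphic near $\Omega$. Each nonzero member is a polynomial times a unit, so $\mathcal O$ is a principal ideal domain.

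The function $\phi_\zeta(x)=(h(\zeta)-h(x))/(\zeta-x)$ is holomorphic in both variables. Therefore the coefficients in

$$(1-ct)\,\phi_\zeta(K+tB)=\sum_{m\ge0}E_m(\zeta)t^m$$

have entries in $\mathcal O$. Multiplying on the right by $\zeta I-K-tB$ and using (7.1), we find, with $R=(\zeta I-K)^{-1}$ and $h=h(\zeta)$,

$$E_0=(hI-Z)R,\qquad E_1=(E_0B-chI-W')R,\qquad E_{m+1}=E_mBR\quad(m\ge1). \tag{7.2}$$

*Step 2: $E_2=0$.* The rows of all the $E_m$, $m\ge2$, generate a free submodule of $\mathcal O^n$, of some rank $k$. By (7.2), right multiplication by $BR$ preserves it. Suppose that $k>0$, and let the rows of $Y$ be a basis. Then $YBR=\Lambda Y$ for a $k\times k$ matrix $\Lambda$ over $\mathcal O$. After shrinking $\Omega$ slightly, we may assume that $Y(\zeta)$ has rank $k$ on $\operatorname{bd}\Omega$.

Fix $\zeta\in\operatorname{bd}\Omega$. The eigenvalues of $\Lambda(\zeta)$ are eigenvalues of $BR$, with left eigenvectors of the form $\xi^*BR$. None of them is zero. Indeed, $\xi^*BRBR=0$ implies $(B\xi)^*R(B\xi)=0$, and then $B\xi=0$, because either $R$ or its imaginary part is definite.

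Each such eigenvalue $\tau$ satisfies $B\eta=\tau(\zeta I-K)\eta$ for some unit vector $\eta$. Hence

$$\tau=\frac{\alpha}{\zeta-\mu},\qquad\alpha=\eta^*B\eta\in\mathbb R\setminus\{0\},\qquad\mu=\eta^*K\eta\in\Gamma. \tag{7.3}$$

Follow the $k$ eigenvalues continuously along the upper half of $\operatorname{bd}\Omega$, from right to left. By (7.3), each is nonreal except at the endpoints, so the sign of its $\alpha$ is constant in between. Multiplied by that sign, it travels through the lower half-plane from the positive real axis to the negative one. Its argument thus changes by $-\pi$. The same change occurs along the lower half of the boundary, from left to right.

So $\det\Lambda$ has winding number $-k$ along $\operatorname{bd}\Omega$. Since $\det\Lambda$ is holomorphic, this contradicts the argument principle. Hence $k=0$ and $E_2=0$.

*Step 3: The poles of $h$.* By (7.2), $E_1B=0$. Multiplying this equation on the left by $\zeta I-K$, which commutes with $Z$, gives

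$$h(\zeta)\,(BRB-cB)=ZBRB+(\zeta I-K)W'RB. \tag{7.4}$$

The right side is rational, bounded at infinity, and has no poles outside $\Gamma$. The trace of the matrix multiplying $h(\zeta)$ is

$$\chi(\zeta)=\sum_i\frac{m_i}{\zeta-\lambda_i(K)}-c\operatorname{tr}B,\qquad m_i\ge0,\qquad\sum_im_i=\operatorname{tr}B^2>0.$$

The function $\chi$ has no nonreal zeros. It is strictly monotone along the arc $(\mathbb R\cup\{\infty\})\setminus\Gamma$, with nonzero derivative there, using the coordinate $1/\zeta$ at infinity. So it has at most one zero on the Riemann sphere outside $\Gamma$, and that zero is simple.

Taking traces in (7.4), we see that $h$ is rational, with at most one pole outside $\Gamma$, necessarily simple. It has no pole on $\Gamma$. Thus $h$ is fractional linear, a contradiction. ∎
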